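# Limit Laws for Active Semi-supervised Binary Classification under Self-Learning Based Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-learning based sampling (SBS) labels a point with probability proportional to the disagreement between a working classifier and an imputation model, and refits both as labels arrive. The sampling probability vanishes where the two fits agree, and this set moves with the estimation error. Existing limit theorems for active estimation do not cover such a design. We analyze the unmodified algorithm for logistic models and find three regimes. If the working model is misspecified, the estimator is asymptotically normal, but only at rate $\sqrt{n/\log n}$. If it is correct, the feedback restores the rate $\sqrt n$ by keeping one fitted surface essentially above the other. With the true imputation model, every limit law then lies in a double cone. If the working model is correct but has no intercept, the squared error is asymptotically equal to its own estimated variance. In an isotropic example the limit law is uniform on a sphere.

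## 1 Introduction

When labels are expensive, a classifier is often trained on a small, actively selected part of a large pool. Lee *et al.* [2024] developed a framework for this problem. Their actively improved augmented estimating equation (AI-AEE) combines the corrective weights of Farquhar *et al.* [2021] with an imputation model. Their SBS rule requests labels where the working model and the imputation model disagree.

The normal limit in that paper assumes that the sampling probabilities are not too small. SBS violates this assumption whenever the two fitted surfaces cross. A crossing is also to be expected, because the intercept equation forces the population disagreement to have mean zero. We therefore ask: *what is the limiting behavior of the AI-AEE estimator under its own sampling rule?*

Heavy-tailed weights are only part of the difficulty. If both models are correct, their disagreement consists entirely of estimation error. The error then decides where the large weights occur, and the large weights drive the next error. Our contributions are as follows.

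1. For a misspecified working model, we prove a normal limit at rate $\sqrt{n/\log n}$. Its covariance is an integral over the surface where the models agree, and it is always nonsingular.
2. For a correct working model, we prove that the error is $O_p(n^{-1/2})$ without clipping or uniform mixing. The two fits cross appreciably in only $O_p(n/\log n)$ rounds.
3. If the imputation model is also known, we show that the final classifier overpredicts everywhere or underpredicts everywhere, up to $o_p(n^{-1/2})$. No nonsingular normal limit is possible.
4. Without an intercept, we show that the self-normalized error has length tending to one.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Related Works

### 2.1 Unbiased Active Learning and Inference

Zrnic and Candès [2024] obtained confidence intervals from adaptively requested labels. For adaptive sampling without replacement, the closest recent limit theorems are those of Ashouritaklimi *et al.* [2026] and Wu *et al.* [2026]. Both assume that every sampling probability is at least a constant multiple of the uniform one, and that the conditional variance stabilizes. We assume neither, although we need a larger pool and a parametric model.

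### 2.2 Small Sampling Probabilities

For independent observations, Khan and Tamer [2010] and Ma and Wang [2020] showed that small propensities can change the rate and the limit law of weighted estimators. Theorem 1 carries the classical truncation argument for such sums to a singular set that is being learned. Adaptive experiments with decaying assignment probabilities were studied by Hadad *et al.* [2021] and Li and Zhao [2026]. Non-normal limits with a fixed number of batches appear in Zhang *et al.* [2020] and Niu and Ren [2025]. In Theorems 2–4, the number of batches grows and the singular set never settles. We are not aware of an earlier analysis of this situation.

### 2.3 State-Dependent Random Walks

Georgiou *et al.* [2019] proved an invariance principle for zero-drift walks whose covariance depends on the direction of the current position. They assume bounded fourth moments and a positive definite limiting covariance, and our walk has neither. It is known that a continuous martingale moving orthogonally to its position at constant speed has a deterministic radius [Cox and Robinson, 2023; Larsson and Ruf, 2024]. Theorem 4 shows that a sampling algorithm produces this kind of motion. Our proofs use the Lyapunov function method [Menshikov *et al.*, 2016], with a function constructed from the intercept.

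## 3 Problem Setup

Let $y$ be a binary outcome and $z\in\mathbb R^d$ a covariate vector. Put $m(z)=\Pr(y=1\mid z)$ and, except in Section 4.3, $x=(1,z^{\mathrm T})^{\mathrm T}$. The working model is $g(x^{\mathrm T}\beta)$, where $g$ is the logistic function. Define $\beta_*$ and $\Sigma$ by
$$\mathbf E[x\{y-g(x^{\mathrm T}\beta_*)\}]=0,\qquad \Sigma=\mathbf E\{\dot g(x^{\mathrm T}\beta_*)xx^{\mathrm T}\}.$$
The pool consists of $N$ independent copies of $(z,y)$, with the outcomes hidden. The full data estimator satisfies $\hat\beta_f=\beta_*+O_p(N^{-1/2})$.

Write $(z_i,y_i)$ for the $i$th labeled point. Let $P$ be the law of $z$, and let $P_t$ be the empirical law of the points still unlabeled after $t$ draws. We use the same symbols for integrals. Draw $t+1$ selects a remaining point $z$ with probability $\rho_t(z)/(N-t)$. The corrective weights and the AI-AEE are
$$w_{i,t}=1+\frac{N-t}{N-i}\Big\{\frac1{\rho_{i-1}(z_i)}-1\Big\},$$
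$$U_t(\beta)=\frac1t\sum_{i\le t}w_{i,t}x_i\{y_i-\hat m_t(z_i)\}+P_0\big[x\{\hat m_t-g(x^{\mathrm T}\beta)\}\big]=0.$$
Here $\hat m_t$ is the fitted imputation model, and we have made the normalization $1/t$ explicit.

The function $U_t$ is the gradient of a concave function. Let $\tilde\beta_t$ maximize that function over a fixed closed ball with $\beta_*$ in its interior. This is the AI-AEE root whenever the root lies in the ball.

**Algorithm 1** [Lee *et al.*, 2024]

- Draw a pilot sample of size $n_0$ uniformly.
- At each refit time $t\in\mathcal T=\{n_0,n_0+b,\dots,n\}$:
  1. Compute $\hat m_t$, $\tilde\beta_t$, $\hat\Sigma_t=P_0\{\dot g(x^{\mathrm T}\tilde\beta_t)xx^{\mathrm T}\}$ and the disagreement $D_t=g(x^{\mathrm T}\tilde\beta_t)-\hat m_t$.
  2. If $t<n$, label $b$ more points, drawn successively without replacement with probabilities proportional to $|D_t(z)|\,\|\hat\Sigma_t^{-1}x\|$.

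If $D_t$ is identically zero, step 2 uses $x^{\mathrm T}u$ in its place, for a uniformly random unit vector $u$. The sandwich variance estimator is
$$\hat V=\hat\Sigma_n^{-1}\Big[\frac1{n^2}\sum_{i\le n}w_{i,n}^2\{y_i-\hat m_n(z_i)\}^2x_ix_i^{\mathrm T}\Big]\hat\Sigma_n^{-1}.$$

## 4 Estimation under the SBS Probability

All results use the following assumptions.

**Assumption 1.** *The law of $z$ is supported on a compact convex set $K$ with nonempty interior. It has a density $f$ that is continuous and positive on $K$.*

**Assumption 2.** *The batch size $b$ is fixed, $n_0\to\infty$, $n_0/n\to0$, and $N\ge n^{3/2+\kappa}$ for some $\kappa>0$.*

**Assumption 3.** *Let $\mathcal Q$ be a finite-dimensional space of polynomials in $z$ that contains the coordinates of $x$. Then $m=g(q_*)$ and $\hat m_t=g(q_t)$, where $q_*\in\mathcal Q$, and $q_t$ is computed from the data available at time $t$ and lies in a fixed ball of $\mathcal Q$. With $\|\cdot\|_\infty$ the supremum norm on $K$,*
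$$\max_{t\in\mathcal T}\|q_t-q_*\|_\infty=o_p(1),\qquad \max_{t\in\mathcal T}t\|q_t-q_*\|_\infty=O_p(\sqrt n).\tag{1}$$

Assumption 2 describes a pool much larger than the budget. Assumption 3 says that the imputation model is correct, possibly richer than the working model, and estimated at the parametric rate. It holds trivially for the known model $q_t=q_*$. It also holds for the usual fit to the actively sampled labels.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $q_*\in\mathcal Q$. Let $q_t$ maximize the unweighted logistic likelihood of the first $t$ labels over a closed ball of $\mathcal Q$ containing $q_*$. Then (1) holds.*

### 4.1 Misspecified Working Model

Call a polynomial $Q$ *regular* if $\nabla Q\ne0$ on $\mathcal Z(Q)=\{z\in K:Q(z)=0\}$ and $\sigma(\mathcal Z(Q)\cap\partial K)=0$. Here $\sigma$ is $(d-1)$-dimensional Hausdorff measure. Put $Q_*=x^{\mathrm T}\beta_*-q_*$ and $D=g(x^{\mathrm T}\beta_*)-m$.

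**Theorem 1.** *Under Assumptions 1–3, suppose that $Q_*$ is nonzero and regular. Then*
$$\Lambda=\mathbf E\big(|D|\,\|\Sigma^{-1}x\|\big)\int_{\mathcal Z(Q_*)}\frac{xx^{\mathrm T}f}{\|\Sigma^{-1}x\|\,\|\nabla Q_*\|}\,d\sigma$$
*is positive definite, and in distribution*
$$\sqrt{\frac n{\log n}}\,(\tilde\beta_n-\hat\beta_f)\longrightarrow N(0,\Sigma^{-1}\Lambda\Sigma^{-1}),\qquad \hat V^{-1/2}(\tilde\beta_n-\hat\beta_f)\longrightarrow N(0,\mathbf I).$$

Uniform sampling attains the rate $\sqrt n$. Thus SBS has asymptotic relative efficiency zero for every contrast, although its Wald intervals remain valid. The variance comes from the points that SBS regards as least informative.

### 4.2 Correctly Specified Working Model

Now suppose that $m=g(x^{\mathrm T}\beta_*)$. If we froze the sampling rule at a regular crossing, the argument for Theorem 1 would again produce a factor $\log n$. Refitting removes this factor.

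We say that the fits *$\varepsilon$-cross* at time $t$ if
$$\max_KD_t>\varepsilon\|D_t\|_\infty\quad\text{and}\quad\min_KD_t<-\varepsilon\|D_t\|_\infty .$$

**Theorem 2.** *Under Assumptions 1–3, suppose that $Q_*=0$. Then:*

*(a) $\max_{t\in\mathcal T}t\|\tilde\beta_t-\beta_*\|=O_p(\sqrt n)$. In particular, $\tilde\beta_n-\hat\beta_f=O_p(n^{-1/2})$.*

*(b) For every $\varepsilon>0$, the fits $\varepsilon$-cross at $O_p(n/\log n)$ refit times.*

Informally, while the fits cross, the large weights speed up the error process by a factor of at least order $\log n$. The process slows down when one fit lies above the other, so it spends almost all of its time in such states. The main work is to show that the fast excursions do not carry it far.

This behavior leaves a trace in the final estimator. Define the double cone
$$\mathcal C=\{u:\ x^{\mathrm T}u\ge0\text{ on }K\}\cup\{u:\ x^{\mathrm T}u\le0\text{ on }K\}.$$

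**Theorem 3.** *In the setting of Theorem 2, suppose that $\hat m_t=m$. Every subsequential limit law of $\sqrt n(\tilde\beta_n-\hat\beta_f)$ has unbounded support contained in $\mathcal C$. In particular, none is a nonsingular normal law.*

Hence $\sqrt n$ is the exact rate, and to first order the error in the predicted probabilities has the same sign for every covariate value.

**Remark 1.** Theorems 1 and 3 do not contradict Theorem 2 of Lee *et al.* [2024]. They show that its assumption on the sampling probabilities cannot be dropped for SBS.

### 4.3 Working Model without an Intercept

Two distinct linear predictors without an intercept must cross if the origin is interior to $K$. The error process then has no slow states.

**Theorem 4.** *Let $x=z$ with $d\ge2$, let the origin be interior to $K$, and let $\mathcal Q$ consist of the linear functions $z^{\mathrm T}u$. Suppose that Assumptions 1–3 hold, and put $Y_n=\sqrt{n/\log n}\,\Sigma^{1/2}(\tilde\beta_n-\hat\beta_f)$.*

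*(a) There are constants $0<c<C$ with $\Pr(c\le\|Y_n\|\le C)\to1$. Moreover, in probability,*
$$\frac{(\tilde\beta_n-\hat\beta_f)^{\mathrm T}\hat\Sigma_n(\tilde\beta_n-\hat\beta_f)}{\operatorname{tr}(\hat\Sigma_n\hat V)}\longrightarrow1.\tag{2}$$

*(b) Suppose also that $z$ is spherically symmetric, $\beta_*=0$, both parameter balls are centered at zero, and $q_t$ is known or fitted as in Proposition 1. Then $Y_n$ converges to the uniform law on the sphere of radius*
$$\omega_d\sqrt{\frac{2d}{d-1}},\qquad\text{where }\ \omega_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$

For an asymptotically normal estimator with consistent $\hat V$, the ratio in (2) would converge to a weighted average of $\chi_1^2$ variables. Here the variance estimator reveals the realized size of the error, and only its direction is unknown.

## 5 Conclusion and Limitations

We showed that the behavior of SBS depends on whether the two fitted models can stop crossing. Misspecification fixes a crossing in place and costs a logarithmic factor. A correct model with an intercept escapes the crossing and keeps the parametric rate. Without an intercept there is no escape, and the length of the error becomes observable.

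Several questions remain open. In the setting of Theorem 3, we do not prove that the limit law is unique. With estimated imputations, we prove the rate and the rarity of crossings, but we do not describe the limit law of $\tilde\beta_n$. Our assumptions exclude unbounded covariates, splines with knots, growing batches and a positive sampling fraction. Finally, logarithmic effects emerge slowly. We report no simulations, and our results are compatible with the good performance of SBS at the budgets studied by Lee *et al.* [2024].

## 6 Supplementary Material

### 6.1 Preliminaries

Positive constants $c,C$ do not depend on $n$ or $t$, and $\asymp$ means equality up to such constants. We take $n$ large. Let $\mathcal F_t$ contain the pool covariates and everything used by the algorithm before draw $t+1$. Define
$$v=\Sigma^{-1/2}x,\qquad \xi_i=\frac{v_i\{y_i-m(z_i)\}}{\rho_{i-1}(z_i)},\qquad S_t=\sum_{i\le t}\xi_i .$$
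Since $\mathbf E(\xi_{t+1}\mid\mathcal F_t,z_{t+1})=0$, deleting increments according to $\mathcal F_t$ and $z_{t+1}$ preserves the martingale property. We never delete pilot increments.

We use two consequences of Lenglart's inequality [1977]. A martingale with predictable variation $O_p(a_n^2)$ has maximum $O_p(a_n)$, and likewise with $o_p$. If the conditional probabilities of adapted events sum to $o_p(1)$, then with probability tending to one none occurs.

**The pool.** We may assume $\kappa\le1/4$. Put $\eta=2n^{-1/2-\kappa}$. The sets $A=\{|Q|\le\delta\}\cap B$, with $Q\in\mathcal Q$, $\delta>0$ and $B$ a box, form a Vapnik–Chervonenkis class. Hence $\sup_A|P_0(A)-P(A)|=O_p(N^{-1/2})$. Also $|P_t(A)-P_0(A)|\le n/N$.

We may therefore work on an $\mathcal F_0$-event, of probability tending to one, on which
$$\sup_{t\le n}\sup_A|P_t(A)-P(A)|\le\eta.\tag{3}$$
On this event $P_t\varphi-P\varphi\to0$ uniformly over bounded equicontinuous families of functions $\varphi$.

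**The sampling density.** For $t\in\mathcal T$, put $Q_t=x^{\mathrm T}\tilde\beta_t-q_t$ and $\bar Q_t=Q_t/\|Q_t\|_\infty$. If $Q_t=0$, let $\bar Q_t$ be the normalized replacement $x^{\mathrm T}u$. For other $t\ge n_0$, these symbols refer to the last refit time, denoted $[t]$.

The ratio $D_t/Q_t$, the eigenvalues of $\hat\Sigma_t$, the residuals $|y-m|$ and the integral $P_t(|\bar Q_t|\,\|x\|)$ are all bounded above and away from zero. Thus, with or without an intercept,
$$\rho_t\asymp|\bar Q_t|\,\|x\|,\qquad \|\xi_{t+1}\|\asymp\frac1{|\bar Q_t(z_{t+1})|}\qquad(t\ge n_0).\tag{4}$$
In particular, $c\bar Q_t^2\le\rho_t\le C$ and $\mathbf E(\|\xi_{t+1}\|\mid\mathcal F_t)\le C$. With $\mu(Q,\delta)=P(|Q|\le\delta)$, we also obtain
$$\Pr\{|\bar Q_t(z_{t+1})|\le\delta\mid\mathcal F_t\}\le C\delta\{\mu(\bar Q_t,\delta)+\eta\}.\tag{5}$$
These bounds do not use (1).

**Lemma 1.** *The following hold uniformly over $Q\in\mathcal Q$ with $\|Q\|_\infty=1$.*

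*(a) There is $\theta\in(0,1)$ such that $\mu(Q,\theta\delta)\le\mu(Q,\delta)/2$ for $0<\delta\le1/2$. Hence $\mu(Q,\delta)\le C\delta^\alpha$ for some $\alpha>0$.*

*(b) If $Q$ is sufficiently close to an affine function, then $\mu(Q,\delta)\le C\delta$.*

*(c) If $Q$ takes values above $\varepsilon$ and below $-\varepsilon$ on $K$, then $P(\delta<|Q|\le2\delta)\ge c_\varepsilon\delta$ for $\delta\le\varepsilon/4$.*

*Proof.* By equivalence of norms, $Q$ is $C$-Lipschitz on $K$. Let $k$ bound the degrees in $\mathcal Q$.

(a) We argue along rays, as in Brudnyi and Ganzburg [1973]. Choose $z_0\in K$ with $|Q(z_0)|=1$. On a ray from $z_0$ within $K$, each component $I$ of $\{|Q|\le\delta\}$ has $|Q|=\delta$ at its nearer end. The Remez inequality states that
$$\sup_I|Q|\le(4|I|/|A|)^k\sup_A|Q|\qquad\text{for measurable }A\subset I\text{ of positive length}.$$
So the part of $I$ where $|Q|\le\theta\delta$ has length at most $4\theta^{1/k}|I|$. These intervals lie at distance at least $c$ from $z_0$, where $f$ and the polar Jacobian are bounded above and below. Integration gives $\mu(Q,\theta\delta)\le C\theta^{1/k}\mu(Q,\delta)$. Take $\theta$ small and iterate.

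(b) If the affine function has oscillation at most $1/4$ on $K$, then $|Q|\ge1/2$ on $K$. Otherwise $Q$ has derivative at least $c$ in one fixed direction throughout $K$, and we integrate along lines in that direction.

(c) By convexity, $K$ contains two balls of radius $c\varepsilon$ on which $Q>\varepsilon/2$ and $Q<-\varepsilon/2$, respectively. The parallel segments joining them lie in $K$ and have cross-section at least $c\varepsilon^{d-1}$. On each segment, $\{\delta<Q\le2\delta\}$ has length at least $\delta/C$. ∎

Put $\delta_n=n^{-1/2}(\log n)^{-1/4}$ and $\mathcal I(Q,\varphi)=\int_{\mathcal Z(Q)}\varphi f/\|\nabla Q\|\,d\sigma$.

**Lemma 2.** *Let $Q^{(n)}\to Q$ in $\mathcal Q$ with $Q$ regular, and let $\varphi_n\to\varphi$ uniformly with $\varphi$ continuous. Then $\mu(Q^{(n)},\delta)\le C\delta$ for large $n$, and uniformly in $t\le n$,*
$$\frac1{\log n}P_t\Big[\frac{\varphi_n}{|Q^{(n)}|};\ |Q^{(n)}|>\delta_n\Big]\longrightarrow\mathcal I(Q,\varphi).$$

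*Proof.* In finitely many charts covering $\mathcal Z(Q)$, the zero sets of nearby polynomials are graphs that vary continuously in $C^1$. The function $f1_K$ is continuous almost everywhere on the limiting graphs. By dominated convergence, $\mathcal I(\cdot,\varphi)$ is continuous at $Q$ among polynomials of degree at most $k$.

The coarea formula now gives the bound on $\mu$. For small fixed $s_0$, it also gives
$$P\Big[\frac{\varphi}{|Q^{(n)}|};\ \delta_n<|Q^{(n)}|\le s_0\Big]=\int_{\delta_n<|s|\le s_0}\mathcal I(Q^{(n)}-s,\varphi)\frac{ds}{|s|}.$$
Since $2\log(1/\delta_n)\sim\log n$, the limit holds with $P$ in place of $P_t$.

If $\varphi$ is the indicator of a box, integrating (3) over level sets shows that replacing $P$ by $P_t$ costs at most $2\eta/\delta_n\to0$. Approximating $\varphi_n$ within $\varepsilon$ by a fixed step function costs $O(\varepsilon\log n)$ under either measure. Let $\varepsilon\to0$. ∎

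**Lemma 3.** *Uniformly over $t\in\mathcal T$, we have $\tilde\beta_t-\beta_*=o_p(1)$ and*
$$\|t\Sigma^{1/2}(\tilde\beta_t-\beta_*)-S_t\|\le o_p(1)\|S_t\|+O_p(\sqrt n).$$
*If $q_t=q_*$, the last term is $o_p(\sqrt n)$. Moreover,*
$$n^2\Sigma^{1/2}\hat V\Sigma^{1/2}=\sum_{i\le n}\xi_i\xi_i^{\mathrm T}+o_p\Big(\sum_{i\le n}\|\xi_i\|^2\Big).$$

*Proof.* Put $A_t=\sum_{i\le t}1/\rho_{i-1}(z_i)$. By (5), the probability that some draw has $|\bar Q_t(z_{t+1})|\le n^{-2}$ is $O(1/n)$. Delete such draws and fix $0<\gamma<\min(\alpha/2,1/8)$. The remaining summands of $A_t$ have conditional mean at most one, and conditional $(1+\gamma)$th moment
$$P_t[\rho_t^{-\gamma};\,|\bar Q_t|>n^{-2}]\le C\big(P|\bar Q_t|^{-2\gamma}+\eta n^{4\gamma}\big)\le C.$$
The same moment bound holds for the remaining $\xi_i$.

For real martingale differences $X_i$, von Bahr and Esseen [1965] give $\mathbf E|\sum X_i|^{1+\gamma}\le2\sum\mathbf E|X_i|^{1+\gamma}$. Applying this with Doob's inequality on dyadic blocks yields
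$$\max_{n_0\le t\le n}\|S_t\|/t=o_p(1),\qquad\max_{n_0\le t\le n}A_t/t=O_p(1).$$

Since $\rho_t\le C$, we have $w_{i,t}\rho_{i-1}(z_i)=1+O(n/N)$ uniformly. Therefore
$$\|tU_t(\beta_*)-\Sigma^{1/2}S_t\|\le C\frac nNA_t+C\|q_t-q_*\|_\infty(A_t+t)+t\,O_p(N^{-1/2}).$$
The right side is uniformly $o_p(t)$ and $O_p(\sqrt n)$, and it is $o_p(\sqrt n)$ if $q_t=q_*$.

Strong concavity gives uniform consistency. So with probability tending to one every $\tilde\beta_t$ is a root, and the mean value expansion of $U_t$ proves the first bound. The formula for $\hat V$ follows because $\hat\Sigma_n\to\Sigma$ and $(y-\hat m_n)/(y-m)\to1$ uniformly, in probability. ∎

### 6.2 Proof of Proposition 1

Let $\phi$ be a vector of basis functions for $\mathcal Q$. For a unit vector $u$ and a small fixed $\delta$, Lemma 1(a), (3) and $\rho_t\le C$ give
$$\Pr\{|u^{\mathrm T}\phi(z_{t+1})|\le\delta\mid\mathcal F_t\}\le1/2.$$
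Hence $\mathbf E\{\phi(z_{t+1})\phi(z_{t+1})^{\mathrm T}\mid\mathcal F_t\}\ge c\mathbf I$. By Azuma's inequality and a union bound, with probability tending to one,
$$\sum_{i\le t}\phi(z_i)\phi(z_i)^{\mathrm T}\ge ct\mathbf I/2\qquad\text{for all }n_0\le t\le n.$$
On this event, strong concavity of the log-likelihood on the ball gives $t\|q_t-q_*\|_\infty\le C\|M_t\|$, where $M_t=\sum_{i\le t}\phi(z_i)\{y_i-m(z_i)\}$. This martingale has bounded increments, so the inequalities of Azuma and Doob give the two parts of (1). ∎

### 6.3 Proof of Theorem 1

By Lemma 3 and (1), $\bar Q_t\to\bar Q_*=Q_*/\|Q_*\|_\infty$ in probability, uniformly in $t\ge n_0$. Write $\rho_t=|\bar Q_t|h_t$. In the same sense, $h_t$ converges uniformly on $K$ to
$$h=\frac{(D/\bar Q_*)\,\|\Sigma^{-1}x\|}{\mathbf E(|D|\,\|\Sigma^{-1}x\|)}.$$
This function is positive and continuous, with $D/Q_*$ extended by the value $m(1-m)$ on $\mathcal Z(Q_*)$.

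Let $\xi'_{t+1}=\xi_{t+1}1\{|\bar Q_t(z_{t+1})|>\delta_n\}$. By (5) and Lemma 2, the conditional deletion probabilities sum to $O_p\{n\delta_n(\delta_n+\eta)\}=o_p(1)$. So with probability tending to one nothing is deleted. Also
$$\|\xi_i'\|\le C/\delta_n=o(\sqrt{n\log n}).\tag{6}$$
Lemma 2 holds along every convergent sequence, so uniformly in $t\ge n_0$,
$$\frac{\Sigma^{1/2}\,\mathbf E(\xi'_{t+1}\xi_{t+1}'^{\mathrm T}\mid\mathcal F_t)\,\Sigma^{1/2}}{\log n}\longrightarrow\mathcal I\Big(\bar Q_*,\frac{m(1-m)xx^{\mathrm T}}h\Big)=\Lambda$$
in probability. The pilot contributes only $O(n_0)$ to the predictable variation.

A martingale array with uniformly vanishing increments is asymptotically normal if its predictable variation converges in probability to a constant [Hall and Heyde, 1980, Corollary 3.1]. Together with Lemma 3, this proves the first limit.

By (6), each entry of the martingale $\sum_i\{\xi_i'\xi_i'^{\mathrm T}-\mathbf E(\xi_i'\xi_i'^{\mathrm T}\mid\mathcal F_{i-1})\}$ has predictable variation $O_p(\delta_n^{-2}n\log n)$. Hence
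$$\sum_{i\le n}\xi_i'\xi_i'^{\mathrm T}=\sum_{i\le n}\mathbf E(\xi_i'\xi_i'^{\mathrm T}\mid\mathcal F_{i-1})+o_p(n\log n).\tag{7}$$
Lemma 3 now gives $n\hat V/\log n\to\Sigma^{-1}\Lambda\Sigma^{-1}$ in probability.

It remains to show that $\Lambda$ is positive definite. Suppose $u^{\mathrm T}\Lambda u=0$ with $u\ne0$. By regularity and continuity, $x^{\mathrm T}u=0$ at every zero of $D$ in $\operatorname{int}K$. Then $D$ has a constant nonzero sign on each of the convex sets $\operatorname{int}K\cap\{x^{\mathrm T}u>0\}$ and $\operatorname{int}K\cap\{x^{\mathrm T}u<0\}$. If the signs agree or one set is empty, then $\mathbf ED\ne0$. If they differ, then $\mathbf E(Dx^{\mathrm T}u)\neq0$. Both contradict $\mathbf E(xD)=0$. ∎

### 6.4 Proof of Theorem 2

For $t\in\mathcal T$, define the $\mathcal F_t$-measurable polynomial $\Delta_t$ by the first relation below. Lemma 3 and (1) give the second, uniformly in $t$:
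$$tQ_t=v^{\mathrm T}S_t+\Delta_t,\qquad\|\Delta_t\|_\infty\le o_p(1)\|S_t\|+O_p(\sqrt n).\tag{8}$$
Far from the origin, large increments are therefore almost orthogonal to $S_t$. We construct a function that grows at infinity and is concave in these directions.

Because of the intercept, there are a unit vector $\mathbf e$ and a constant $c_0>0$ with $\mathbf e^{\mathrm T}v=c_0$ on $K$. Put $\bar v=\max_K\|v\|$.

**Lemma 4.** *There is a positive $C^2$ function $F$ on $\mathbb R^{d+1}\setminus\{0\}$, positively homogeneous of some degree $a\in(0,1)$, such that $v^{\mathrm T}\nabla^2F(s)v<0$ whenever $z\in K$ and $v^{\mathrm T}s\le0$.*

*Proof.* Put $\psi(s)=\mathbf e^{\mathrm T}s/\|s\|$ and $\psi_0=c_0^2/(9\bar v^2)$. Define the $C^1$ function
$$\chi(\psi)=\begin{cases}-1/\psi,&\psi\le-\psi_0,\\ \psi_0^{-1}\exp(1+\psi/\psi_0),&\psi\ge-\psi_0,\end{cases}$$
and let $J(s)=\log\|s\|-\int_0^{\psi(s)}\chi$.

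Take $\|s\|=1$, and write $p=v^{\mathrm T}s\le0$ and $q^2=\|v\|^2-p^2$. Let $\partial$ denote differentiation along $v$. Then $\partial\psi=c_0-\psi p$ and $\partial^2\psi=-2p\,\partial\psi-\psi q^2$, so
$$\partial^2J=q^2(1+\chi\psi)-p^2+2\chi p\,\partial\psi-\chi'(\partial\psi)^2.$$
If $\psi<-\psi_0$, then locally $J=\log|\mathbf e^{\mathrm T}s|+\text{const}$, and $\partial^2J=-c_0^2/\psi^2<0$. If $\psi\ge-\psi_0$, then $\partial\psi\ge c_0/2$, $\chi\ge1$ and $\chi'=\chi/\psi_0$. Hence
$$\partial^2J\le\chi\{2\bar v^2-c_0^2/(4\psi_0)\}<0.$$
Set $F=\exp(aJ)$. By compactness, $\partial^2F=aF\{\partial^2J+a(\partial J)^2\}<0$ for small $a$. ∎

The function $H(s)=1/\|s\|$ also has $\partial^2H<0$ when $v^{\mathrm T}s=0$. By compactness and homogeneity, there is $\varepsilon_0>0$ such that
$$\partial^2F(s)\le0\ \text{ and }\ \partial^2H(s)\le0\qquad\text{whenever }|v^{\mathrm T}s|\le\varepsilon_0\|s\|.\tag{9}$$

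Fix a large $L$ and put $R=L\sqrt n$ and $r=LR$. Constants below do not depend on $L$. Let $\tau$ be the first refit time with $\|S_t\|\ge r$. Since $\max_{t\le n_0}\|S_t\|=o_p(\sqrt n)$, we have $\Pr(\tau=n_0)\to0$.

**Step 1: the overshoot at $\tau$.** By (4), choose $\delta=c/r$ so that $|\bar Q_t(z_{t+1})|\le\delta$ forces $\|\xi_{t+1}\|\ge3r$. Consider a refit time $t<\tau\wedge n$, and write $\mu_t=\mu(\bar Q_t,\delta)$.

By Lemma 1(a), (3) and (4), the next draw lies in $\{\theta\delta<|\bar Q_t|\le\delta\}$ with probability at least $c\delta(\mu_t-4\eta)$. By Markov's inequality, the rest of the batch then moves $S$ by at most $r$ with probability at least $1/2$. Together these events force $\tau=t+b$. Thus
$$\delta\mu_t\le C\{\Pr(\tau=t+b\mid\mathcal F_t)+\delta\eta\}.$$

The event $\|S_{t+b}\|>Lr$ requires a draw with $|\bar Q_t|\le C\delta/L\le\delta$. By (5), its conditional probability is at most $(C/L)\delta(\mu_t+\eta)$. Summing over $t$ and using $n\delta\eta\to0$ gives
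$$\Pr(\tau\le n,\ \|S_\tau\|>Lr)\le C/L+o(1).\tag{10}$$

**Step 2: the walk after $\tau$.** Fix a small $\varepsilon_1$, independent of $L$. Follow $S$ from $\tau$, and freeze it at the first of the following events:

(i) a refit time with $\|S_t\|<R$;

(ii) a refit time with $\|\Delta_t\|_\infty>\varepsilon_1\max(\|S_t\|,R)$;

(iii) a draw with $|\bar Q_t(z_{t+1})|\le C_1/R$, whose increment is deleted.

Choose $C_1$ so that every other increment has length at most $\varepsilon_1R/b$. The frozen walk is a martingale whose norm stays above $R/2$.

Before freezing, (8) shows that $\bar Q_t$ is within $C\varepsilon_1$ of an affine function. By Lemma 1(b) and (5), freezing by (iii) has conditional probability at most $C/L^2$ given $\mathcal F_\tau$.

Expand $F$ and $H$ to second order along one step. The linear terms have mean zero. If $|\bar Q_t(z_{t+1})|\le\varepsilon_1$, then (8) gives $|v_{t+1}^{\mathrm T}s|\le C\varepsilon_1\|s\|\le\varepsilon_0\|s\|$ at every point $s$ of the step. By (9), the remainders are nonpositive. Otherwise, the step has length at most $C/\varepsilon_1$. Thus the conditional drifts of $F$ and $H$ are at most $CR^{a-2}$ and $CR^{-3}$, respectively.

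By optional stopping applied to $H$, freezing by (i) has conditional probability at most
$$R(1/r+CnR^{-3})\le C/L.$$
On $\{\|S_\tau\|\le Lr\}$, optional stopping applied to $F$ bounds the conditional probability that the frozen walk reaches radius $L^2r$ by
$$C\,\frac{(Lr)^a+nR^{a-2}}{(L^2r)^a}\le CL^{-a}.$$
By (8), the upper limit in $n$ of the probability of (ii) tends to zero as $L\to\infty$. Combining these bounds with (10) gives $\max_{t\in\mathcal T}\|S_t\|=O_p(\sqrt n)$. Lemma 3 proves (a).

**Step 3: counting crossings.** Let $\tau^*$ be the first time, not necessarily a refit time, with $\|S_t\|\ge2r$. If $\tau^*>n_0$, the rest of that batch moves $S$ by at most $r$ with conditional probability at least $1/2$. Hence
$$\Pr(\tau^*\le n)\le2\Pr(\tau\le n)+o(1).\tag{11}$$

Delete the increments with $|\bar Q_t(z_{t+1})|\le c/r$, with $c$ small enough that each deleted increment is longer than $4r$. The resulting martingale $S^*$ has increments $\|\xi_i^*\|\le Cr$ and equals $S$ before $\tau^*$. Therefore
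$$\mathbf E\sum_{t<\tau^*\wedge n}\mathbf E(\|\xi^*_{t+1}\|^2\mid\mathcal F_t)=\mathbf E\|S^*_{\tau^*\wedge n}\|^2\le Cr^2.$$

If the fits $\varepsilon$-cross at $t$, then $\bar Q_t$ takes values above $c\varepsilon$ and below $-c\varepsilon$. Consider the shells $\{\delta'<|\bar Q_t|\le2\delta'\}$ with dyadic $\delta'\in[n^{-1/4},c\varepsilon/4]$. By Lemma 1(c), (3) and (4), each contributes at least $c_\varepsilon$ to the conditional second moment. That moment is thus at least $c_\varepsilon\log n$.

The expected number of crossing times before $\tau^*\wedge n$ is consequently at most $C_\varepsilon L^4n/\log n$. By (11) and Step 2, $\limsup_n\Pr(\tau^*\le n)\to0$ as $L\to\infty$. This proves (b). ∎

### 6.5 Proof of Theorem 3

Now every $\bar Q_t$ is affine, and Lemma 3 and Step 2 give $\max_{t\in\mathcal T}\|\Delta_t\|_\infty=o_p(\sqrt n)$. It suffices to study $S_n/\sqrt n$.

**Support in the cone.** Define the Lipschitz function
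$$G(s)=\min\{\max_K(v^{\mathrm T}s)_+,\ \max_K(v^{\mathrm T}s)_-\},$$
which vanishes exactly on $\Sigma^{1/2}\mathcal C$. Let $\ell=n/\sqrt{\log n}$. The window $[n-\ell,n]$ contains many more than $n/\log n$ refit times. By Theorem 2, the minimum of $G(S_t)$ over these times is $o_p(\sqrt n)$.

Choose a deterministic $\zeta_n\to0$ such that, with probability tending to one, both this minimum and $\max_t\|\Delta_t\|_\infty$ are at most $\zeta_n\sqrt n$. Let $t_0$ be the first refit time in the window with $G(S_t)\le\zeta_n\sqrt n$. We show that $S_n-S_{t_0}=o_p(\sqrt n)$.

Condition on $\mathcal F_{t_0}$. Replacing $S$ by $-S$ if necessary, assume that $v^{\mathrm T}S_{t_0}\ge-\zeta_n\sqrt n$ on $K$. Fix a small $\varrho>0$ and a large $M$, and put
$$W_t=\frac{S_t-S_{t_0}}{\varrho\sqrt n}-\mathbf e.$$
Freeze the walk at a refit time with $\|S_t\|>M\sqrt n$ or $\|\Delta_t\|_\infty>\zeta_n\sqrt n$. Also freeze it at a draw with $|\bar Q_t(z_{t+1})|\le n^{-1/2}(\log n)^{1/8}$, deleting that increment. By Lemma 1(b) and (5), such a draw occurs in the window with probability $O\{(\log n)^{-1/4}\}$. All other increments are $o(\sqrt n)$.

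Let $\tilde F\ge0$ be a $C^2$ function on $\mathbb R^{d+1}$ that equals $F$ outside the ball of radius $c_0/(4\bar v)$. Its Hessian is bounded. If $|\bar Q_t(z_{t+1})|\le\varepsilon_2$, then at every point $W$ of the step,
$$v_{t+1}^{\mathrm T}W\le C\varepsilon_2M/\varrho+o(1)-c_0\le-c_0/2,$$
provided that $\varepsilon_2$ is small in terms of $\varrho$ and $M$. Such points have norm at least $c_0/(2\bar v)$, so Lemma 4 makes the Taylor remainder of $\tilde F$ nonpositive. Every other step has remainder $O(1/n)$.

The total drift of $\tilde F(W_t)$ is thus at most $O(\ell/n)=o(1)$. By optional stopping, the frozen process reaches $\|W_t\|\ge\varrho^{-1/2}$ with probability at most $C\varrho^{a/2}+o(1)$, where $C$ does not depend on $M$ or $\varrho$. Letting $n\to\infty$, then $M\to\infty$, then $\varrho\to0$ gives $S_n-S_{t_0}=o_p(\sqrt n)$. Hence $G(S_n/\sqrt n)\to0$ in probability.

**Unbounded support.** Use the notation of Steps 1–3, with $L$ large and fixed. Since $\rho_t\le C$, every undeleted increment has $|\mathbf e^{\mathrm T}\xi_i^*|\ge c$. Deletion has conditional probability at most $1/2$. Thus
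$$\mathbf E\{\exp(\lambda\mathbf e^{\mathrm T}\xi^*_{t+1})\mid\mathcal F_t\}\ge1+c\lambda^2\qquad(0<\lambda\le1).$$
Stopping the submartingale $(1+c\lambda^2)^{-t}\exp(\lambda\mathbf e^{\mathrm T}S_t^*)$ at $\tau^*\wedge n$ gives
$$1\le(1+c\lambda^2)^{-n}\exp(\lambda r)+\exp(C\lambda r)\Pr(\tau^*\le n).$$
Take $\lambda=M'/\sqrt n$, with $M'$ so large that the first term is eventually below $1/2$. By (11), $\liminf_n\Pr(\tau\le n)>0$.

Event (ii) of Step 2 now has probability $o(1)$, so that step gives
$$\Pr(\|S_n\|\ge L\sqrt n)\ge(1-C/L)\Pr(\tau\le n)-o(1).$$
The right side has a positive lower limit for every large $L$. Hence every limit law has unbounded support. Finally, $\mathcal C$ is a proper closed subset of $\mathbb R^{d+1}$, so it cannot carry a nonsingular normal law. ∎

### 6.6 Proof of Theorem 4

(a) Every nonzero element of $\mathcal Q$ is regular, because its zero set is a hyperplane through an interior point of $K$. Define $\xi_i'$ as in Section 6.3. By Lemma 1(b) and (5), with probability tending to one nothing is deleted.

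By (4), Lemma 2 and compactness of the unit sphere of $\mathcal Q$, for $t\ge n_0$,
$$\mathbf E(\|\xi'_{t+1}\|^2\mid\mathcal F_t)\asymp P_t\big[\|z\|/|\bar Q_t|;\ |\bar Q_t|>\delta_n\big]\asymp\log n.$$
Hence $\max_t\|S_t\|=O_p(\sqrt{n\log n})$ and (7) holds. In particular, $\sum_i\|\xi_i\|^2\asymp n\log n$ with probability tending to one. Now
$$\|S_n\|^2=\sum_{i\le n}\|\xi_i\|^2+2\sum_{t<n}S_t^{\mathrm T}\xi_{t+1},\tag{12}$$
and we show that the last sum is negligible.

Relation (8) still holds, and $\Delta_t$ is linear. Together with (6), it gives
$$v^{\mathrm T}S_t=[t]Q_t+v^{\mathrm T}a_t\quad(t\ge n_0),\qquad \max_t\|a_t\|=o_p(\sqrt{n\log n}),$$
for $\mathcal F_t$-measurable vectors $a_t$. Since $\rho_t\ge c\bar Q_t^2$,
$$\mathbf E\{(S_t^{\mathrm T}\xi'_{t+1})^2\mid\mathcal F_t\}\le C[t]^2\|Q_t\|_\infty^2+C\|a_t\|^2\log n=o_p(n\log^2n),$$
uniformly in $t$. In the pilot, the left side is at most $C\|S_t\|^2$. By Lenglart's inequality, the last sum in (12) is $o_p(n\log n)$. Thus $\|S_n\|^2/\sum_i\|\xi_i\|^2\to1$ in probability, and Lemma 3 proves (a).

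(b) Here $m=1/2$ and $\Sigma=\{\mathbf E\|z\|^2/(4d)\}\mathbf I$. If $\bar Q_t$ is proportional to $u^{\mathrm T}z$ with $\|u\|=1$, then uniformly
$$\rho_t=\{1+o_p(1)\}\frac{|u^{\mathrm T}z|\,\|z\|}{\mathbf E(|u^{\mathrm T}z|\,\|z\|)}.$$
Polar coordinates give
$$\mathbf E(|u^{\mathrm T}z|\,\|z\|)=\frac{2\omega_d}{d-1}\mathbf E\|z\|^2,\qquad\int_{u^{\mathrm T}z=0}\|z\|f\,d\sigma=\omega_d.$$
By Lemma 2, uniformly in $t\ge n_0$ and in probability,
$$\frac{\mathbf E(\|\xi'_{t+1}\|^2\mid\mathcal F_t)}{\log n}\longrightarrow\frac{2d\,\omega_d^2}{d-1}.$$
By (7), (12) and Lemma 3, $\|Y_n\|^2$ has the same limit. The algorithm is equivariant under rotations, so the law of $Y_n$ is rotation invariant. This identifies the limit as the uniform law on the stated sphere. ∎

## References

[Ashouritaklimi *et al.*, 2026] K. Ashouritaklimi, V. Kilian, D. Huang, T. Rainforth, and F. Caron. Prediction-powered active testing. *arXiv:2607.08347*, 2026.

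[Brudnyi and Ganzburg, 1973] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[Cox and Robinson, 2023] A. M. G. Cox and B. A. Robinson. Optimal control of martingales in a radially symmetric environment. *Stochastic Processes and their Applications*, 159, 2023.

[Farquhar *et al.*, 2021] S. Farquhar, Y. Gal, and T. Rainforth. On statistical bias in active learning: How and when to fix it. *arXiv:2101.11665*, 2021.

[Georgiou *et al.*, 2019] N. Georgiou, A. Mijatović, and A. R. Wade. Invariance principle for non-homogeneous random walks. *Electronic Journal of Probability*, 24, 2019.

[Hadad *et al.*, 2021] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences*, 118, 2021.

[Hall and Heyde, 1980] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

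[Khan and Tamer, 2010] S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2010.

[Larsson and Ruf, 2024] M. Larsson and J. Ruf. Minimum curvature flow and martingale exit times. *Electronic Journal of Probability*, 29, 2024.

[Lee *et al.*, 2024] J. Lee, W. Ma, and Z. Wang. Unbiased active semi-supervised binary classification models. In *IJCAI*, 2024.

[Lenglart, 1977] E. Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13, 1977.

[Li and Zhao, 2026] X. Li and A. Zhao. Design-based theory for causal inference from adaptive experiments. *arXiv:2602.21998*, 2026.

[Ma and Wang, 2020] X. Ma and J. Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115, 2020.

[Menshikov *et al.*, 2016] M. Menshikov, S. Popov, and A. Wade. *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

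[Niu and Ren, 2025] Z. Niu and Z. Ren. Assumption-lean weak limits and tests for two-stage adaptive experiments. *arXiv:2505.10747*, 2025.

[von Bahr and Esseen, 1965] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

[Wu *et al.*, 2026] S. Wu, Y. Nair, A. Maechler, and E. J. Candès. Pro-active inference. *arXiv:2610.34681*, 2026.

[Zhang *et al.*, 2020] K. W. Zhang, L. Janson, and S. A. Murphy. Inference for batched bandits. In *NeurIPS*, 2020.

[Zrnic and Candès, 2024] T. Zrnic and E. J. Candès. Active statistical inference. *arXiv:2403.03208*, 2024.
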